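# BEYOND THE UNIT BALL: SHARP RECOVERY AND PREDICTION RATES FOR NORMALIZED MAGNITUDE READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix Zonotopic Attention reads its feature rows by normalizing each row and summing absolute values. Its recent analysis shows that, when the width $D$ is divisible by four, two affine rows pass a $D$-dimensional latent vector through this readout on a Euclidean ball of radius $1/10$. A finite head then predicts linear targets with error $O(D^{-1/2})$. We strengthen this theorem and determine its limits. At every $D\ge4$, we construct a two-row code that is stable on the whole cube $[-1/6,1/6]^D$, with better conditioning and half the error constant. The cube has optimal volume up to a constant factor per coordinate. We then find the minimax prediction error on a ball of radius $R$. For a fixed number of rows, sign-preserving codes with upper Lipschitz constant $K$, and heads that read between five and almost $D$ linear features, it has order $R^2/(K\sqrt D)+R^3/D$. The rate $D^{-1/2}$ is therefore optimal at bounded conditioning, and $D^{-1}$ is optimal when only the inverse must be stable. Heads of fixed size approach the faster rate: two GELU units give $O(D^{-n/(n+1)})$ from $2n$ rows. With one latent dimension fewer, two rows and two units give $O(D^{-1})$ at bounded conditioning.

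## 1 INTRODUCTION

How much of a latent vector survives normalization and magnitude pooling, and how accurately can a small head read it? Each normalized row is confined to a curved set, and the head sees only the sum of the rows' absolute values. Both the range of recoverable inputs and the accuracy of prediction depend on how the rows share the signal.

The closest answer is Theorem 4.10 of Anonymous (2027), the main constructive result in their analysis of Matrix Zonotopic Attention (MZAttn). For $D\in4\mathbb N$, it gives two affine rows with encoding norm $\sqrt5$. On $\|q\|\le1/10$, their calibrated readout $\Psi$ is bi-Lipschitz with constants $1/2$ and $3/2$, and

$$\|\Psi(q)-q\|\le\frac{5\|q\|^2}{2\sqrt D}+\frac{5\sqrt5\,\|q\|^3}{2D}.\tag{1}$$

Its authors point out that this guarantee does not cover a coordinatewise box. On their ball, a typical latent coordinate must shrink like $D^{-1/2}$. They give no lower bound on the prediction error.

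We first remove the restrictions on width and domain. At every $D\ge4$, two rows stably carry $D$ coordinates that vary independently over a fixed interval. The encoding norm, both Lipschitz constants and the error bound all improve. On smaller cubes, still of width-independent size, the constant $5/2$ in equation 1 can be brought arbitrarily close to $1/2$ at even widths. No two-row code goes below $1/2$.

We next determine the best order of prediction error. Normalization shifts the readout by an amount quadratic in the latent norm. At full latent dimension, this shift is also the readout of a small genuine input, and a narrow head cannot tell the two apart. This gives a lower bound for every activation and every depth. A two-row code matches it by amplifying four latent directions.

Finally, we improve the exponent with heads whose size does not depend on $D$. Table 1 lists the results.

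Table 1: **Error for unit linear targets on the ball of radius $1/10$.** Every code has lower Lipschitz constant at least $1/2$. The codes of Theorems 4.1 and 4.4 remain stable under a coordinatewise bound on the input. Theorems 4.3 and 4.5 concern large $D$, with $n\ge2$ fixed.

| Result | Latent dimension | Rows | Head | Upper Lipschitz constant | Error |
|---|---|---|---|---|---|
| Anonymous (2027) | $D\in4\mathbb N$ | 2 | 2 GELU units | $3/2$ | $O(D^{-1/2})$ |
| Theorem 4.1 | $D\ge4$ | 2 | 2 GELU units | $17/12$ | $\Theta(D^{-1/2})$ |
| Theorem 4.3 | $D$ | 2 | 5 linear features | $O(\sqrt D)$ | $\Theta(D^{-1})$ |
| Theorem 4.4 | $D-1$ | 2 | 2 GELU units | $3/2$ | $O(D^{-1})$ |
| Theorem 4.5(a) | $D$ | $2n$ | 2 GELU units | $O(D^{(n-1)/(2n+2)})$ | $O(D^{-n/(n+1)})$ |
| Theorem 4.5(b) | $D$ | 2 | $O_n(1)$ GELU units | $O(D^{(n-1)/(2n+2)})$ | $O(D^{-n/(n+1)})$ |

## 2 RELATED WORK

**Normalized magnitude readouts.** The MZAttn architecture is described by Zhang & Alanwar (2026) and Anonymous (2027). From the latter we take the readout model, the formula for repeated normalization, the two-unit implementation of affine heads, and the idea of perturbing two rows tangentially under complementary sign patterns. Our first code extends theirs to a two-block family. We add coordinatewise control, a sharper derivative estimate, the lower bounds and the faster rates.

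**Recovery and normalization.** Recovery from pooled magnitudes, affine magnitudes and ReLU measurements is studied by Bruna et al. (2014), Gao et al. (2018) and Haider et al. (2023), respectively. Those measurements have no input-dependent denominator, which is the source of the error studied here. Brody et al. (2023) describe the geometry of LayerNorm, and Akyürek et al. (2023) use large offsets to bypass it approximately. Ni et al. (2025) prove universality for sums of normalized affine blocks with free output weights. Our rows are instead added with unit weights after an absolute value. Ni et al. (2026) obtain approximation obstructions from the rank lost in centering, a fact also used in Proposition 4.2.

**Classical tools.** The Borsuk–Ulam theorem is a standard source of lower bounds in nonlinear approximation (DeVore et al., 1989). Approximating a polynomial by a fixed number of smooth units through difference quotients is also classical (Leshno et al., 1993; Mhaskar, 1996). Our cancellation of Taylor terms across rows is a variant of Richardson extrapolation in which all weights must equal one.

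## 3 THE NORMALIZED MAGNITUDE READOUT

### 3.1 Codes and calibration

Unmarked norms are Euclidean or spectral, and absolute values of vectors are coordinatewise. Fix an integer $s\ge1$ and $\epsilon\in[0,1]$. Let $P_D=I-\mathbf1\mathbf1^\top/D$ and $N_\epsilon(x)=P_Dx/\sqrt{\|P_Dx\|^2/D+\epsilon}$. An *$h$-row code* is a list of affine maps $E_1,\dots,E_h$ from a Euclidean latent space to $\mathbb R^D$. Its readout is

$$\Phi_\epsilon(q)=\sum_{i=1}^h\left|N_\epsilon^{\circ s}(E_i(q))\right|.$$

Put $A_s=\sum_{j<s}\epsilon^j$, $a_0=\sqrt{A_s+\epsilon^s}$ and $\chi=A_s/a_0^2\in[1/2,1]$. Induction gives $N_\epsilon^{\circ s}(x)=P_Dx/\sqrt{A_s\|P_Dx\|^2/D+\epsilon^s}$ (Anonymous, 2027, equation E.1). Writing $x_i=P_DE_i$, we work with

$$F(q)=a_0\Phi_\epsilon(q)=\sum_{i=1}^h\frac{|x_i(q)|}{\sqrt{\chi\|x_i(q)\|^2/D+1-\chi}},\qquad\Psi(q)=F(q)-F(0).\tag{2}$$

This is the calibration used in equation 1, and the first layer of a head can absorb it. All bounds below are uniform in $s$ and $\epsilon$. None of our codes depends on them.

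### 3.2 Stable codes and finite heads

A code is *admissible* on a convex set $\Omega\ni0$ if no coordinate of any $x_i$ vanishes on $\Omega$ and every row has variance $\|x_i(0)\|^2/D\ge1$. The code of equation 1 has both properties. An admissible code is *$K$-stable* if

$$\tfrac12\|q-q'\|\le\|F(q)-F(q')\|\le K\|q-q'\|\qquad(q,q'\in\Omega).$$

We allow $K=\infty$. The lower inequality fixes the scale of the problem. Without it, one could make the error arbitrarily small by shrinking the encoding and enlarging the head.

A *head of rank $k$* is a function $\delta\mapsto g(C\delta)$, where $C\in\mathbb R^{k\times D}$ and $g:\mathbb R^k\to\mathbb R$ is arbitrary. This includes every multilayer perceptron with at most $k$ units in its first hidden layer. Since $\mathrm{GELU}(t)-\mathrm{GELU}(-t)=t$, any scalar affine head needs only two GELU units. We state prediction bounds for targets $v^\top q$ with $\|v\|=1$. Other affine targets follow by scaling and shifting the output.

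## 4 THEORETICAL ANALYSIS

We treat the recovery domain first, then the best possible error, and then heads of fixed size. Appendices A–C contain the proofs in the same order.

### 4.1 Two rows carry a cube at every width

**Theorem 4.1 (Uniform access on a cube).** For every $D\ge4$ there is an explicit two-row code $E_i(q)=z_i+B_iq$ on $\mathbb R^D$ whose stacked encoding matrix satisfies $\|B\|^2=5/2$. On $\|q\|_\infty\le1/6$, both rows have fixed signs and variance at least one, $\Psi$ is bi-Lipschitz with constants $7/12$ and $17/12$, and

$$\|\Psi(q)-q\|\le\frac{5\|q\|^2}{4\sqrt D}.\tag{3}$$

More generally, for $0<\kappa\le3/5$ there is a code with the same sign, variance and Lipschitz properties on $\|q\|_\infty\le\kappa/4$, for which

$$\|B\|^2=b:=\max\left\{\frac1{1-\kappa},\frac D{2\lfloor D/2\rfloor}\right\},\qquad\|\Psi(q)-q\|\le\frac{b\|q\|^2}{2\sqrt D}.\tag{4}$$

The two-unit head $v^\top\Psi$ inherits these error bounds. Exact recovery is also available on the whole cube. Given $\psi=\Psi(q)$, the map $p\mapsto p+\psi-\Psi(p)$, clipped to the cube, is a contraction with factor $5/12$ and fixed point $q$.

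**Why the construction works.** The two rows share the signal equally outside a four-dimensional subspace. That subspace is spanned by vectors with entries of size $O(D^{-1/2})$, so the encoding is bounded in the maximum norm as well as the Euclidean norm. The distortion from normalization is governed by $\|q\|/\sqrt D$, which stays small on the cube.

**Proposition 4.2 (Limits on the constant and the domain).**

(a) At $\epsilon=0$, every two-row code on $\mathbb R^D$ that is admissible near $0$ and has $\Psi'(0)=I$ satisfies
$$\limsup_{q\to0}\frac{\|\Psi(q)-q\|}{\|q\|^2}\ge\frac1{2\sqrt D}.$$

(b) If an $h$-row code is $\infty$-stable on $\Omega\subset\mathbb R^D$, then $\operatorname{vol}(\Omega)^{1/D}\le6h$.

Letting $\kappa\to0$ in equation 4 shows that the infimal two-row constant is exactly $1/2$ at even widths, and $1/2+O(1/D)$ at odd widths. The cube of half-width $1/6$ has $\operatorname{vol}^{1/D}=1/3$. For a ball of fixed radius this quantity is $O(D^{-1/2})$.

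### 4.2 The prediction error is set by conditioning

For latent dimension $D$, define

$$\mathcal E=\inf_{\text{code}}\ \sup_{\|v\|=1}\ \inf_{g,C}\ \sup_{\|q\|\le R}\left|g(CF(q))-v^\top q\right|.$$

The outer infimum is over $h$-row codes that are $K$-stable on the ball of radius $R$. The inner infimum is over heads of rank $k$. Thus one code must serve all targets, while each target has its own head.

**Theorem 4.3 (Minimax rate).** Let $h\ge2$, $5\le k\le D-h-2$, $0<R\le1/10$ and $3/2\le K\le\infty$. Then

$$\frac1{432h^3}\left(\frac{R^2}{K\sqrt D}+\frac{R^3}D\right)\le\mathcal E\le46\left(\frac{R^2}{K\sqrt D}+\frac{R^3}D\right).\tag{5}$$

The upper bound uses two nonconstant rows and a smooth head of rank five. The lower bound also holds for $k<5$.

**Proof idea.** On a subspace of codimension at most $h$, the readout changes by an odd signal minus an even drift. All base magnitudes are positive, so the drifts of different rows cannot cancel. The Borsuk–Ulam theorem supplies an input with target zero whose signal is invisible to the head. Its drift has size of order $R^2/\sqrt D$ and is reproduced by a second input, whose target is at least of order $R^2/(K\sqrt D)$ in magnitude. Fixed signs limit the usable gain to $O(\sqrt D/R)$, which gives the second term. For the upper bound, we amplify the four-dimensional subspace that contains the drift.

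### 4.3 Faster rates with heads of fixed size

The lower bound needs the latent space to fill all $D$ readout directions. Leaving one direction free is enough to change the rate.

**Theorem 4.4 (One spare direction).** For every $D\ge4$ there are a unit vector $u$ and a two-row code on $u^\perp$ that is $3/2$-stable on $\{q\in u^\perp:\|q\|_\infty\le2/5\}$. On this set, with $\Pi=I-uu^\top$,

$$\|\Pi\Psi(q)-q\|\le\frac{7\|q\|^3}{10D}.\tag{6}$$

At full dimension, every exponent below the optimal value one is attained with a fixed number of rows and GELU units.

**Theorem 4.5 (Full dimension with a fixed head).** For each integer $n\ge2$ there are constants $C_n$ and $D_*(n)$ with the following property. Let $D\ge D_*(n)$, $0<R\le1/10$ and $\lambda=(\sqrt D/R)^{(n-1)/(n+1)}$. There is a $2\lambda$-stable code on the ball of radius $R$ in $\mathbb R^D$ from which every unit linear target can be predicted with uniform error at most

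$$C_n\,R\left(\frac{R^2}D\right)^{n/(n+1)}.\tag{7}$$

This can be done with either

(a) $2n$ rows and an affine head on $F$ whose weight vector has norm at most one, or

(b) two rows and one hidden layer of at most $2^n\binom{n+5}5$ GELU units.

The growth of the upper Lipschitz constant is necessary. By Theorem 4.3, the error in equation 7 forces $K\ge c_n\lambda$ for some $c_n>0$.

## 5 DISCUSSION AND LIMITATIONS

Two normalized rows can hold a full-dimensional vector with coordinates of constant size, at every width of at least four. What limits a small head is the drift that normalization adds to the readout. A code can reserve one direction for this drift, or it can amplify the few latent directions that the drift disturbs. Equation 5 gives the exact order of the second tradeoff.

The lower bound covers affine codes with fixed signs and a variance floor. It does not cover rows that cross zero or heads of rank above $D-h-2$, and we do not claim that its dependence on $h$ is sharp. We have not determined the best exponent for affine heads at a given row count and unbounded $K$. Theorem 4.5(a) uses rows of large variance, and Theorem 4.5(b) bounds the number of GELU units but not their weights. All results concern the readout in equation 2. We report no experiments and make no claim about what training finds.

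## A TWO-ROW CODES ON A CUBE

### A.1 The two-block construction

Split the coordinates into blocks of sizes $D_1=\lceil D/2\rceil$ and $D_2=\lfloor D/2\rfloor$. Since $D\ge4$, we have $D_l\ge2$, $D_l\ge2D/5$ and $D_1/D_2\le3/2$.

For $l=1,2$, define a vector $\zeta_l$ supported on block $l$ as follows.

- If $D_l=2t$, then $\sqrt{D_l}\,\zeta_l$ has $t$ entries $1$ and $t$ entries $-1$.
- If $D_l=2t+1$, then $\sqrt{D_l}\,\zeta_l$ has $t+1$ entries $\sqrt{t/(t+1)}$ and $t$ entries $-\sqrt{(t+1)/t}$.

In both cases $\zeta_l$ is a centered unit vector, and $1/\sqrt2\le\sqrt{D_l}\,|\zeta_{l,j}|\le\sqrt2$ on its block. Put $m_l=|\zeta_l|$ and $\sigma_l=\operatorname{sign}(\zeta_l)/\sqrt{D_l}$. The vectors $m_1,m_2,\sigma_1,\sigma_2$ are orthonormal, because the blocks are disjoint and $m_l^\top\sigma_l=\mathbf1^\top\zeta_l/\sqrt{D_l}=0$. Let $V$ be their span. Since $m_{l,j}^2+\sigma_{l,j}^2\le3/D_l\le9/D$,

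$$\|x\|_\infty\le3\|x\|/\sqrt D\qquad(x\in V).\tag{A.1}$$

For $\kappa\in(0,1]$, choose $\alpha\ge\beta>0$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\kappa$. The base rows are

$$z_1=\sqrt D(\alpha\zeta_1+\beta\zeta_2),\qquad z_2=\sqrt D(\beta\zeta_1-\alpha\zeta_2).$$

For $D\in4\mathbb N$ and $\kappa=4/5$, these are the rows of Anonymous (2027) up to a permutation of coordinates. Write $S_i=\operatorname{diag}(\operatorname{sign}z_i)$ and $y_i=|z_i|$. Then

$$y_1=\sqrt D(\alpha m_1+\beta m_2),\qquad y_2=\sqrt D(\beta m_1+\alpha m_2),$$
$$S_1\mathbf1=\sqrt{D_1}\sigma_1+\sqrt{D_2}\sigma_2,\qquad S_2\mathbf1=\sqrt{D_1}\sigma_1-\sqrt{D_2}\sigma_2.$$

Define $\Lambda_m$ (for $\kappa<1$) and $\Lambda_\sigma$ by their matrices in the bases $(m_1,m_2)$ and $(\sigma_1,\sigma_2)$:

$$\Lambda_m=\frac1{\sqrt{1-\kappa^2}}\begin{pmatrix}-1&-\kappa\\\kappa&1\end{pmatrix},\qquad\Lambda_\sigma=-\begin{pmatrix}0&\sqrt{D_2/D_1}\\\sqrt{D_1/D_2}&0\end{pmatrix}.$$

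Each vanishes on the orthogonal complement of its plane. With $\Lambda=\Lambda_m+\Lambda_\sigma$, the code is

$$W_1=\tfrac12(I+\Lambda),\qquad W_2=\tfrac12(I-\Lambda),\qquad B_i=S_iW_i,\qquad E_i(q)=S_i(y_i+W_iq).$$

### A.2 One tangential row

**Lemma A.1.** Let $\|y\|^2=D$ and $0<\chi\le1$. For $w\in y^\perp$ put $\varphi(w)=(y+w)/\sqrt{1+\chi\|w\|^2/D}$. Then, for every $\xi\in y^\perp$,

$$\|\varphi'(w)\xi-\xi\|\le\|w\|\,\|\xi\|/\sqrt D.$$

*Proof.* Put $t=\chi\|w\|^2/D$ and $f=(1+t)^{-1/2}$, so that

$$\varphi'(w)\xi-\xi=(f-1)\xi-\chi f^3\,\frac{w^\top\xi}D\,(y+w).$$

If $\xi\perp w$, this equals $(f-1)\xi$, and $1-f\le\min\{1,t/2\}\le\sqrt t$. This also settles $w=0$.

If $\xi=w/\|w\|$, the identity $f-tf^3=f^3$ turns the expression into $(f^3-1)\xi-\chi f^3\|w\|y/D$. Its squared norm is at most $(1-f^3)^2+tf^6$. This is at most $t$ provided $1-f^3\le t(1+f^3)$. The last inequality rearranges to $1-t\le f$, which holds because $f\ge1-t/2$.

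The images in the two cases lie in $\{y,w\}^\perp$ and $\operatorname{span}\{y,w\}$, so they are orthogonal. The operator norm is therefore at most $\sqrt t\le\|w\|/\sqrt D$. □

### A.3 Proof of Theorem 4.1 (uniform access on a cube)

*Proof.* Take the code of Appendix A.1 with $\kappa\le3/5$. The first statement uses $\kappa=3/5$, for which $\beta=1/\sqrt{10}$.

**Step 1: tangency and encoding norm.** Direct multiplication, using $\sqrt{1-\kappa^2}=\alpha^2-\beta^2$, shows that $y_1$ and $S_1\mathbf1$ are left eigenvectors of $\Lambda$ with eigenvalue $-1$. Likewise $y_2$ and $S_2\mathbf1$ are left eigenvectors with eigenvalue $1$. Hence

$$W_1+W_2=I,\qquad y_i^\top W_i=0,\qquad\mathbf1^\top S_iW_i=0.$$

So $E_i(q)$ is centered and has variance $1+\|W_iq\|^2/D$.

Next, $B^\top B=\sum_iW_i^\top W_i=(I+\Lambda^\top\Lambda)/2$. We have $\|\Lambda_m\|^2=(1+\kappa)/(1-\kappa)$ and $\|\Lambda_\sigma\|^2=D_1/D_2$, which gives $\|B\|^2=b$. Since $D/(2D_2)\le5/4$, we have $b\le5/2$, with equality at $\kappa=3/5$.

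**Step 2: signs.** Let $\|q\|_\infty\le r$. Then $|m_l^\top q|$ and $|\sigma_l^\top q|$ are at most $r\sqrt{D_l}$. Fix a coordinate $j$ in block $l$, and put $\theta=(D-D_l)/D_l\le3/2$ and $\mu=\sqrt{D_l}\,m_{l,j}\ge1/\sqrt2$. The diagonal entries of $\Lambda_m$ have size at most $5/4$, and the off-diagonal entries at most $3/4$. Therefore

$$|(\Lambda_mq)_j|\le\mu r\,\frac{5+3\sqrt\theta}4,\qquad|(\Lambda_\sigma q)_j|\le\theta r,\qquad y_{i,j}\ge\beta\mu\sqrt{1+\theta}.\tag{A.2}$$

Cauchy–Schwarz gives $5+3\sqrt\theta\le\sqrt{34}\sqrt{1+\theta}$, so

$$\frac{|(W_iq)_j|}{y_{i,j}}\le\frac r{2\beta}\left(\frac{\sqrt{1+\theta}}\mu+\frac{\sqrt{34}}4\right)\le\frac r{2\beta}\left(\sqrt5+\frac{\sqrt{34}}4\right)<\frac{1.85\,r}\beta.$$

The right side is below one for $r=\kappa/4\le\beta/2$. It is below $0.98$ for $r=1/6$ and $\beta=1/\sqrt{10}$. Thus $y_i+W_iq$ is coordinatewise positive on the stated cubes.

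**Step 3: distortion.** On these cubes, equation 2 shows that $\Psi$ agrees with

$$\overline\Psi(q)=\sum_{i=1}^2\big[f_i(q)(y_i+W_iq)-y_i\big],\qquad f_i(q)=\left(1+\chi\|W_iq\|^2/D\right)^{-1/2}.\tag{A.3}$$

This map is smooth on all of $\mathbb R^D$. By Lemma A.1 and Cauchy–Schwarz,

$$\|\overline\Psi{}'(q)\xi-\xi\|\le\sum_i\frac{\|W_iq\|\,\|W_i\xi\|}{\sqrt D}\le\frac{b\|q\|\,\|\xi\|}{\sqrt D}.$$

Integrating along the segment from $0$ to $q$, we obtain for every $q\in\mathbb R^D$

$$\|\overline\Psi{}'(q)-I\|\le\frac{b\|q\|}{\sqrt D},\qquad\|\overline\Psi(q)-q\|\le\frac{b\|q\|^2}{2\sqrt D}.\tag{A.4}$$

This proves equations 3 and 4. Each cube is convex and satisfies $\|q\|\le\sqrt D/6$. Hence $\Psi-\mathrm{id}$ is $5/12$-Lipschitz on it, which gives the constants $7/12$ and $17/12$. □

### A.4 Proof of Proposition 4.2 (limits on the constant and the domain)

*Proof.* **Part (a).** The linear part of $x_1=P_DE_1$ has rank at most $D-1$, so it annihilates a unit vector $\omega$. Along the line $t\omega$, only the second term of equation 2 changes. At $\epsilon=0$ that term has constant norm $\sqrt D$. If $y$ is its value at $0$, then $\|y+\Psi(t\omega)\|=\|y\|$. Since $\Psi(t\omega)=t\omega+O(t^2)$,

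$$y^\top\Psi(t\omega)=-\tfrac12\|\Psi(t\omega)\|^2=-\tfrac12t^2+O(|t|^3).$$

It follows that $y^\top\omega=0$. Taking the inner product with $y$ then gives $\sqrt D\,\|\Psi(t\omega)-t\omega\|\ge t^2/2-O(|t|^3)$.

**Part (b).** Each term of equation 2 is nonnegative and has norm at most $\sqrt{D/\chi}\le\sqrt{2D}$. Thus $F(\Omega)$ lies in one orthant of the ball of radius $h\sqrt{2D}$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/D)^{D/2}$, so $\operatorname{vol}F(\Omega)\le(h\sqrt{\pi e})^D$. The inverse of $F$ is $2$-Lipschitz and multiplies volume by at most $2^D$. Finally, $2\sqrt{\pi e}<6$. □

## B THE MINIMAX PREDICTION ERROR

### B.1 Proof of the lower bound in Theorem 4.3

We use two classical theorems. By Borsuk–Ulam, a continuous odd map from the unit sphere of a space of dimension at least $j+1$ to $\mathbb R^j$ has a zero. By Brouwer, a continuous self-map of a closed Euclidean ball has a fixed point.

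*Proof.* Fix a $K$-stable code on the ball of radius $R$. Put $J=F'(0)$ and $\ell=\sqrt{D/\chi}\in[\sqrt D,\sqrt{2D}]$.

**Step 1: fixed signs bound the derivatives.** The signs of each row are constant on the ball. With $\rho_i^2=\chi\|x_i(0)\|^2/D+1-\chi$, we can therefore write $|x_i(q)|/\rho_i=y_i+X_iq$, where $y_i$ is a positive vector and $X_i$ is linear. The variance floor gives $\sqrt D\le\|y_i\|\le\ell$, and equation 2 becomes

$$F(q)=\sum_{i=1}^h\frac{\ell\,(y_i+X_iq)}{\sqrt{\|y_i+X_iq\|^2+\ell^2-\|y_i\|^2}}.\tag{B.1}$$

Positivity at both $q$ and $-q$ gives $|X_iq|\le y_i$ coordinatewise on the ball. Hence $\|X_i\|\le\ell/R$.

The $i$th term of equation B.1 consists of the first $D$ coordinates of $\nu(\xi)=\ell\xi/\|\xi\|$, evaluated at $\xi=(y_i+X_iq,\sqrt{\ell^2-\|y_i\|^2})$. The derivative $\nu'(\xi)$ is $\ell/\|\xi\|$ times the orthogonal projection onto $\xi^\perp$. At $q=0$ the argument $\xi_0$ has norm $\ell$.

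Suppose $\|\xi-\xi_0\|\le t\ell$ with $t\le1/2$. The scalar factor then differs from one by at most $2t$. The two projections differ in norm by the sine of the angle between $\xi$ and $\xi_0$, which is at most $t$. So $\|\nu'(\xi)-\nu'(\xi_0)\|\le3t$. Taking $t=\|q\|/R$, summing over rows and integrating, we find that $\operatorname{Rem}(q)=F(q)-F(0)-Jq$ satisfies

$$\|\operatorname{Rem}(q)\|\le\frac{3h\ell}{2R^2}\|q\|^2\qquad(\|q\|\le R/2).\tag{B.2}$$

Stability and the bound on $X_i$ also give

$$\|J^{-1}\|\le2,\qquad\|J\|\le K':=\min\{K,h\ell/R\}.$$

**Step 2: choose the target.** The unit vectors $y_i/\|y_i\|$ have nonnegative inner products, so every point of their convex hull has norm at least $h^{-1/2}$. The point $p_*$ of least norm satisfies $p_*^\top y_i/\|y_i\|\ge\|p_*\|^2$ for all $i$. With $e=p_*/\|p_*\|$, the triangle inequality gives

$$e^\top\sum_ic_iy_i\ge h^{-1/2}\sum_ic_i\|y_i\|\ge h^{-1/2}\Big\|\sum_ic_iy_i\Big\|\qquad(c_i\ge0).\tag{B.3}$$

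Set $v=J^\top e/\|J^\top e\|$. This target depends only on the code. Let $g(C\,\cdot)$ be any head of rank $k$.

**Step 3: hide the signal from the head.** The subspace $L=\{q:y_i^\top X_iq=0\text{ for all }i\}$ has dimension at least $D-h\ge k+2$. For $q\in L$ with $\|q\|\le R$, put $t_i=\|X_iq\|/\ell\le1$ and $f_i=(1+t_i^2)^{-1/2}$. Equation B.1 reads

$$F(q)=F(0)+\Sigma(q)-\Delta(q),\qquad\Sigma(q)=\sum_if_iX_iq,\qquad\Delta(q)=\sum_i(1-f_i)y_i.$$

The signal $\Sigma$ is odd and the drift $\Delta$ is even. Differentiating at zero gives $Jq=\sum_iX_iq$ on $L$.

If $\|q\|=R$, then $\sum_it_i\ge\|Jq\|/\ell\ge R/(2\ell)$. By concavity in $t^2$, we have $1-(1+t^2)^{-1/2}\ge t^2/4$ on $[0,1]$. Equation B.3 and Cauchy–Schwarz now yield

$$\|\Delta(q)\|\ge\frac{\sqrt D}{4\sqrt h}\sum_it_i^2\ge\frac{R^2}{16\sqrt2\,h^{3/2}\ell}>\gamma:=\frac{R^2}{27h^{3/2}\ell}.$$

For a unit vector $\omega\in L$, some $X_i\omega$ is nonzero and all $y_i$ are positive. Hence $\|\Delta(r\omega)\|$ increases strictly with $r$. It equals $\gamma$ at a unique radius $r(\omega)\in(0,R)$, which is continuous and even in $\omega$. The map

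$$\omega\longmapsto\big(C\,\Sigma(r(\omega)\omega),\ v^\top\omega\big)\in\mathbb R^{k+1}$$

is continuous and odd, so it has a zero. We obtain a point $q$ of the ball with

$$v^\top q=0,\qquad CF(q)=C\big(F(0)-\Delta(q)\big),\qquad\|\Delta(q)\|=\gamma.$$

**Step 4: reproduce the drift.** We have $3\gamma\le R/2$. For $\|p\|\le3\gamma$, equation B.2 and the definition of $\gamma$ give $\|\operatorname{Rem}(p)\|\le\gamma/(2\sqrt h)$. So the map $p\mapsto-J^{-1}(\Delta(q)+\operatorname{Rem}(p))$ sends this ball to itself. A fixed point $q'$ satisfies $F(q')=F(0)-\Delta(q)$, and hence $CF(q')=CF(q)$. By equation B.3,

$$e^\top Jq'=-e^\top\Delta(q)-e^\top\operatorname{Rem}(q')\le-\frac\gamma{2\sqrt h}.$$

Thus $|v^\top q'|\ge\gamma/(2\sqrt h\,K')$, whereas $v^\top q=0$. The head returns the same value at $q$ and $q'$, so at one of them its error is at least

$$\frac\gamma{4\sqrt h\,K'}=\frac{R^2}{108h^2\ell K'}\ge\max\left\{\frac{R^2}{153h^2K\sqrt D},\ \frac{R^3}{216h^3D}\right\}.$$

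A maximum is at least the average of its two entries, and $153h^2\le216h^3$. This gives the lower bound in equation 5. □

### B.2 Proof of the upper bound in Theorem 4.3

*Proof.* **Step 1: amplify four directions.** Take the code of Theorem 4.1 with $\kappa=3/5$, and return to the notation of Appendix A. Let $\Pi_V$ and $\Pi_\perp$ project onto $V$ and $V^\perp$. For

$$1\le\lambda\le1+\frac{\sqrt D}{45R},\tag{B.4}$$

set $M=\lambda\Pi_V+\Pi_\perp$ and use the rows $E_i(Mq)$. Any further rows are held constant at $z_1$. For $\|q\|\le R$, equation A.1 gives

$$\|Mq\|_\infty\le R+3(\lambda-1)R/\sqrt D\le\tfrac1{10}+\tfrac1{15}=\tfrac16.$$

The new code is therefore $(17\lambda/12)$-stable, and its readout is $\Psi(q)=\overline\Psi(Mq)$. Also $\|Mq\|\le\lambda R\le\sqrt D/20+\sqrt D/45\le\sqrt D/13$.

**Step 2: invert on $V$.** The map $\overline\Psi$ sends $V$ to $V$. By equation A.4, $\overline\Psi-\mathrm{id}$ is $1/2$-Lipschitz on $U=\{x\in V:\|x\|\le\sqrt D/5\}$. For $\psi\in V$ with $\|\psi\|\le\sqrt D/10$, the map $x\mapsto\psi+x-\overline\Psi(x)$ is a contraction of $U$. Its fixed point $H(\psi)$ is the unique solution of $\overline\Psi(x)=\psi$ in $U$. The map $H$ is $2$-Lipschitz, and it is smooth in the interior by the inverse function theorem.

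**Step 3: recover the amplified part.** Write $Mq=p+w$ with $p=\lambda\Pi_Vq$ and $w=\Pi_\perp q$, and put $\psi=\Pi_V\Psi(q)$. By equation A.4, both $\psi$ and $\overline\Psi(p)$ have norm at most $\frac{57}{52}\lambda R\le\sqrt D/11$.

The sum $W_i(p+w)=W_ip+w/2$ is orthogonal, so

$$0\le f_i(p)-f_i(p+w)\le\frac{R^2}{8D}.\tag{B.5}$$

Equation A.3 gives $\psi-\overline\Psi(p)=\sum_i\big(f_i(p+w)-f_i(p)\big)(y_i+W_ip)$. Since $\|y_i+W_ip\|\le2\sqrt D$, this has norm at most $R^2/(2\sqrt D)$. Applying $H$,

$$\|H(\psi)-p\|\le R^2/\sqrt D.\tag{B.6}$$

**Step 4: recover the rest.** Put $\bar f=(f_1+f_2)/2$. Then $\Pi_\perp\Psi(q)=\bar f(p+w)\,w$. On $U$ we have $\bar f\ge1/2$ and $\|\nabla\bar f(x)\|\le b\|x\|/(2D)\le1/(4\sqrt D)$. Equations B.5 and B.6 therefore give $|\bar f(p+w)-\bar f(H(\psi))|\le3R^2/(8D)$. Define the head

$$\widehat f=\frac{v^\top H(\psi)}\lambda+\frac{v^\top\Pi_\perp\Psi}{\bar f(H(\psi))}.\tag{B.7}$$

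It depends on five linear features: the four coordinates of $\psi$ and the scalar $v^\top\Pi_\perp\Psi$. Since $q=p/\lambda+w$,

$$|\widehat f-v^\top q|\le\frac{R^2}{\lambda\sqrt D}+\frac{R^3}D.\tag{B.8}$$

**Step 5: choose the gain.** Let $\lambda=\min\{2K/3,\ 1+\sqrt D/(45R)\}$. The code is then $K$-stable, and $1/\lambda\le3/(2K)+45R/\sqrt D$. Substitution in equation B.8 gives the upper bound in equation 5. □

## C HEADS OF FIXED SIZE

Throughout this appendix, $u=(m_1+m_2)/\sqrt2$, $u'=(m_1-m_2)/\sqrt2$ and $\Pi=I-uu^\top$. Constants $C_n$ depend only on $n$ and may change between lines.

### C.1 Proof of Theorem 4.4 (one spare direction)

*Proof.* Use the base rows of Appendix A.1 with $\kappa=1$, so that $y_1=y_2=\sqrt D\,u$. Set $W_1=(I+\Lambda_\sigma)/2$, $W_2=(I-\Lambda_\sigma)/2$ and $E_i(q)=S_i(y_i+W_iq)$. For $q\in u^\perp$, the calculation in Step 1 of Appendix A.3 gives

$$u^\top W_iq=0,\qquad\mathbf1^\top S_iW_iq=0,\qquad\sum_iW_iq=q,\qquad\sum_i\|W_iq\|^2\le\tfrac54\|q\|^2.$$

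Let $\|q\|_\infty\le r=2/5$. The last two bounds of equation A.2, with $\beta=1/\sqrt2$, give $|(W_iq)_j|/y_{i,j}\le r\sqrt{1+\theta}<1$. So the code is admissible, and its readout is

$$\Psi^\flat(q)=\sum_if_i(q)W_iq-\sqrt D\sum_i(1-f_i(q))\,u.$$

By Lemma A.1, the derivative of $\Psi^\flat$ differs from the inclusion $u^\perp\to\mathbb R^D$ by at most $5\|q\|/(4\sqrt D)\le1/2$. This proves stability. Finally, $1-f_i\le\|W_iq\|^2/(2D)$ gives

$$\|\Pi\Psi^\flat(q)-q\|\le\sum_i\frac{\|W_iq\|^3}{2D}\le\frac{(5/4)^{3/2}\|q\|^3}{2D},\qquad|u^\top\Psi^\flat(q)|\le\frac{5\|q\|^2}{8\sqrt D}.\tag{C.1}$$

Since $(5/4)^{3/2}<7/5$, equation 6 follows. □

### C.2 Cancellation with unit weights

**Lemma C.1.** Let $\phi(x)=(2+x)/\sqrt{1+x^2}-2$. For every $n\ge2$ there are real numbers $c_j,d_j$, $1\le j\le n-1$, such that

$$G(\tau):=\sum_{j=1}^{n-1}\phi\!\left(\frac{c_j\tau}{1+d_j\tau}\right)=\tau+O(|\tau|^{n+1})\qquad(\tau\to0).$$

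*Proof.* We have $\phi(x)=x-x^2+O(|x|^3)$. Introduce a parameter $\eta$ and unknowns $x_1,\dots,x_{n-1}$, and set

$$(c_1,d_1)=(\eta,\ \eta x_1),\qquad(c_j,d_j)=(\eta^2x_j,\ j)\quad(2\le j\le n-1).$$

The first summand depends on $\eta$ and $\tau$ only through $\eta\tau$, and equals $\eta\tau-(1+x_1)\eta^2\tau^2+O(|\eta\tau|^3)$. Every other summand equals $\eta^2x_j\tau/(1+j\tau)+O(\eta^4)$. Hence, for $2\le l\le n$, the coefficient of $\tau^l$ in $G$ is $\eta^2Q_l(\eta,x)$ for a polynomial $Q_l$, where

$$Q_2(0,x)=-1-x_1-\sum_{j\ge2}jx_j,\qquad Q_l(0,x)=\sum_{j\ge2}(-j)^{l-1}x_j\quad(l\ge3).$$

These $n-1$ expressions vanish at $x=(-1,0,\dots,0)$. Their Jacobian in $x$ is block triangular. One diagonal block is $-1$. The other, empty when $n=2$, is a Vandermonde matrix with distinct nodes and nonzero column factors. The Jacobian is therefore invertible.

The implicit function theorem gives a bounded solution $x(\eta)$ of $Q_2=\dots=Q_n=0$ for small $\eta$. The coefficient of $\tau$ is then $\eta+O(\eta^2)$, which is nonzero for small $\eta\ne0$. Fix such an $\eta$ and divide all $c_j$ and $d_j$ by this coefficient. □

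### C.3 Proof of Theorem 4.5 (full dimension with a fixed head)

*Proof.* Put $\tau_*=\lambda R/\sqrt D=(R^2/D)^{1/(n+1)}$. Since $R\le1/10$, we have $\lambda\ge2$, and $\tau_*$ is as small as we wish once $D_*(n)$ is large. The choice of $\lambda$ gives

$$\frac{R^3}D\le\frac{R^2}{\lambda\sqrt D}=R\tau_*^n.\tag{C.2}$$

We must bound the error by $C_nR\tau_*^n$.

**Part (a), Step 1: the rows.** Two rows carry $\Pi q$ through the code of Theorem 4.4, which applies because $\|\Pi q\|_\infty\le R$. The other $2n-2$ rows carry $\tau=\lambda u^\top q/\sqrt D$, which satisfies $|\tau|\le\tau_*$. With $c_j,d_j$ from Lemma C.1 and a scale $T\ge1$, they are

$$E_j^\pm(q)=T\sqrt D\,S_1\big[(1+d_j\tau)(2u\pm u')+c_j\tau(u\mp2u')\big],\qquad1\le j\le n-1.$$

These rows are affine in $q$. They are centered because $S_1m_l=\zeta_l$. For small $\tau_*$, we have $1+d_j\tau>0$ and the bracket is a positive combination of $m_1$ and $m_2$, so the signs are fixed. The vectors $2u\pm u'$ and $u\mp2u'$ are orthogonal with squared norm $5$. Both rows of a pair thus have variance $5T^2[(1+d_j\tau)^2+c_j^2\tau^2]$, and the code is admissible.

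**Step 2: the readout.** The $u'$ components of each pair cancel in equation 2. Pair $j$ contributes

$$\frac{2\sqrt D\,[2(1+d_j\tau)+c_j\tau]}{\sqrt{5\chi[(1+d_j\tau)^2+c_j^2\tau^2]+(1-\chi)/T^2}}\;u.$$

Put $\gamma_\chi=2/\sqrt{5\chi}\in[0.89,1.27]$. As $T\to\infty$, the map $\Psi$ converges in $C^1$ on the ball, uniformly in $\chi\in[1/2,1]$, to

$$\Psi_\infty(q)=\Psi^\flat(\Pi q)+\gamma_\chi\sqrt D\,G(\tau)\,u.$$

**Step 3: the affine decoder.** Let $\mathcal A=\Pi+uu^\top/(\gamma_\chi\lambda)$. Then $\|\mathcal A\|=1$, $\|\mathcal A^{-1}\|=\gamma_\chi\lambda$, and

$$\mathcal A\Psi_\infty(q)-q=\mathcal A\big(\Psi^\flat(\Pi q)-\Pi q\big)+\frac{\sqrt D}\lambda\big(G(\tau)-\tau\big)u.$$

By equation C.1, Lemma C.1 and equation C.2, this has norm at most

$$\frac{R^3}D+\frac{R^2}{\lambda\sqrt D}+C_n\frac{\sqrt D}\lambda\tau_*^{n+1}\le C_nR\tau_*^n.$$

Its Jacobian has norm at most $5R/(4\sqrt D)+|G'(\tau)-1|$, which is at most $1/4$ for large $D_*(n)$. Now fix a finite $T$ such that, for all $\chi$, replacing $\Psi_\infty$ by $\Psi$ adds at most $R^3/D$ to the error and at most $1/4$ to the Jacobian bound. Then $\mathcal A\Psi$ is bi-Lipschitz with constants $1/2$ and $3/2$. So $\Psi$ is bi-Lipschitz with constants $1/2$ and $3\gamma_\chi\lambda/2\le2\lambda$. The head $v^\top\mathcal A\Psi$ has the required error and weight norm.

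**Part (b), Step 1: a polynomial head.** For $\tau_*\le1/45$, the gain $\lambda$ satisfies equation B.4. The two-row code of Appendix B.2 is then $2\lambda$-stable. By equations B.8 and C.2, the head in equation B.7 has error at most $2R\tau_*^n$.

Identify $V$ with $\mathbb R^4$ through its orthonormal basis. By equation A.3,

$$\frac{\overline\Psi(\sqrt D\,x)}{\sqrt D}=\sum_i\left[\frac{y_i/\sqrt D+W_ix}{\sqrt{1+\chi\|W_ix\|^2}}-\frac{y_i}{\sqrt D}\right]\qquad(x\in V).$$

The coefficients of this map are bounded independently of $D$ and $\chi$. On $\|x\|\le1/5$, so are its derivatives of each fixed order, and its inverse Jacobian has norm at most two. By the chain rule, the functions

$$x\mapsto H(\sqrt D\,x)/\sqrt D,\qquad x\mapsto1/\bar f\big(H(\sqrt D\,x)\big)$$

have derivatives up to order $n+1$ bounded by $C_n$ on $\|x\|\le1/11$.

In equation B.7, replace these two functions by their Taylor polynomials at zero, of degrees $n$ and $n-1$ respectively. They are evaluated at $x=\psi/\sqrt D$, where $\|x\|\le2\tau_*$. Also $|v^\top\Pi_\perp\Psi|\le R$. The prediction therefore changes by at most

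$$C_n\frac{\sqrt D}\lambda\tau_*^{n+1}+C_nR\tau_*^n\le C_nR\tau_*^n.$$

The new head is a polynomial of degree at most $n$ in five affine features $\xi\in\mathbb R^5$ of the readout.

**Step 2: GELU units.** We use the classical difference-quotient argument (Leshno et al., 1993; Mhaskar, 1996). GELU is smooth and is not a polynomial, so for each $j$ there is a point $t_j$ with $\mathrm{GELU}^{(j)}(t_j)\ne0$. For a multi-index $\mathbf j$ of total degree $j$,

$$\xi^{\mathbf j}=\frac{\partial_w^{\mathbf j}\,\mathrm{GELU}(w^\top\xi+t_j)\big|_{w=0}}{\mathrm{GELU}^{(j)}(t_j)}.$$

The derivative is a limit of difference quotients with at most $2^j$ terms, uniformly for $\xi$ in a compact set. There are $\binom{n+5}5$ monomials of degree at most $n$. Hence $2^n\binom{n+5}5$ units approximate the polynomial head to within $R\tau_*^n$ on the range of the features. □
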